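# Large-Sample Learning of Bayesian Networks is NP-Hard with One Hidden Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given enough data, a consistent scoring criterion selects the Bayesian network with the fewest parameters among those that can represent the generative distribution. Chickering, Meek and Heckerman proved that finding this network is NP-hard, using distributions that are perfect with respect to a DAG with linearly many hidden variables. We determine how many hidden variables are needed. One is enough, even when every variable is binary and the generative network has at most two parents per node. If there are $h$ hidden variables and the learned network may have at most $k$ parents per node, the problem can be solved in time $2^{h(k+1)}$ times a polynomial. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor throughout the range $h\ge3$, $k\ge64$. For $k\le2$, the problem is polynomial for any number of hidden variables. With three-state variables, our lower bounds hold even when the learner has independence, inference and information oracles.

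## 1 INTRODUCTION

Most formulations of Bayesian-network learning are known to be intractable. Bouckaert (1994) proves hardness for learning from an independence oracle, Chickering (1996) for maximizing a Bayesian score, and Dasgupta (1999) for fitting a polytree. Chickering, Meek and Heckerman (2003; journal version 2004), henceforth CMH, show that unlimited data does not help. It is NP-hard to find the DAG with the fewest parameters that represents a given distribution, and it remains so under any bound $k\ge3$ on the number of parents. Bhattacharyya et al. (2024) extend this result, using the same instances, to a promise version of the search problem.

The hard distributions of CMH are well behaved. Each is obtained by summing hidden variables out of a network whose independencies are exactly those of its DAG. If nothing is hidden, that DAG is itself the answer, so the hidden variables cause the difficulty. Claassen, Mooij and Heskes (2013) reinforce this point by showing that the independence structure of a sparse model with hidden variables can be learned with polynomially many tests. There are also exponential lower bounds on the number of tests when nothing is hidden (Franquesa Monés, Zhang and Uhler, 2026), but these concern the discovery of independencies and disappear once the generative structure is known.

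The reduction of CMH spends one hidden variable on each arc of a feedback-arc-set instance, so a constant fraction of all variables are hidden. Merging them into one variable would destroy perfectness and require exponentially many states. The result therefore says nothing about a domain in which almost everything has been measured.

In this paper, we show that a single binary hidden variable makes large-sample learning NP-hard. We also classify every combination of a bound $h$ on the hidden variables with a bound $k$ on the parents in the learned network:

| | $k\le2$ | constant $k\ge3$ | no parent bound |
|---|---|---|---|
| $h=0$ | polynomial | polynomial | polynomial |
| constant $h\ge1$ | polynomial | polynomial (Theorem 12) | **NP-hard (Theorem 7)** |
| no bound on $h$ | polynomial (Theorem 13) | NP-hard (CMH) | NP-hard (CMH) |

Thus the theorem of CMH and our Theorem 7 lie at opposite ends of a trade-off. Between them, the complexity is governed by the product $hk$. We give an algorithm with exponent $h(k+1)$. Conversely, we encode satisfiability instances of size proportional to $hk$, however the product is split between $h\ge3$ and $k\ge64$. Under the Exponential Time Hypothesis, this rules out, for example, a running time of $2^{O(h+k)}$ times a polynomial.

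Our reductions treat each hidden variable as a machine and its children as jobs to be sequenced. They borrow three encodings from scheduling theory: vertex and edge jobs for cliques (Lenstra and Rinnooy Kan, 1978), exactly filled time slots for satisfiability (Ullman, 1975), and completion times for linear arrangements (Lawler, 1978). Our work lies in making a parameter count enforce these encodings with few hidden variables.

## 2 BACKGROUND

Every variable has a finite number $r_X\ge2$ of states, and all conditional distributions are full tables. The *family* of a node consists of the node and its parents. A DAG *includes* a distribution if some parameterization of the DAG yields that distribution. A DAG $\mathcal F$ supports
$$\sum_X (r_X-1)\prod_{Y\in \mathbf{Pa}_{\mathcal F}(X)} r_Y$$
parameters. A distribution is *perfect* with respect to a DAG if its conditional independencies are exactly the d-separations of that DAG.

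We study the problem LEARN of CMH on the class of distributions that their reduction uses.

**LEARN**
INSTANCE: A Bayesian network $(\mathcal H,\theta)$ over observed variables $\mathbf X$ and at most $h$ hidden variables, whose distribution is perfect with respect to $\mathcal H$; an integer $d$ written in binary; and a parent bound $k$, possibly infinite.
QUESTION: Is the marginal distribution $p(\mathbf X)$ included in a DAG over $\mathbf X$ that supports at most $d$ parameters and has at most $k$ parents per node?

Perfectness is a promise, and all of our reductions keep it. We use the following case of Theorem 5 of CMH.

**Theorem 1 (Chickering et al., 2003, 2004)** *Let $\mathcal H$ be a DAG with at most two parents per node. Give state $0$ of each node probability $1/16$, $1/64$ or $1/128$ according to whether zero, one or two of its parents are in a nonzero state, and divide the remaining probability equally among the other states. The resulting distribution is perfect with respect to $\mathcal H$.*

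Let $\pi$ be an ordering of $\mathbf X$. The *prefix* of $X$ consists of $X$ and the variables before it. The DAG $\mathcal F_\pi$ contains $Y\to X$ when $Y$ precedes $X$ and the two are dependent given the rest of the prefix of $X$. Because d-separation satisfies the graphoid axioms, the following standard result applies.

**Lemma 2 (Pearl, 1988)** *$\mathcal F_\pi$ includes $p$. Every DAG that includes $p$ and has $\pi$ as a topological ordering contains all edges of $\mathcal F_\pi$.*

Following Studený, Hemmecke and Lindner (2010), call a set $\mathbf W$ *characteristic* for a DAG if some member of $\mathbf W$ has all the other members as parents. That member is unique. Expanding each $r_Y$ as $1+(r_Y-1)$, we see that the number of parameters equals
$$\sum_{\mathbf W\text{ characteristic}}\ \prod_{Y\in\mathbf W}(r_Y-1). \tag{1}$$

We next describe $\mathcal F_\pi$ in terms of $\mathcal H$. Unless stated otherwise, parents and ancestors are taken in $\mathcal H$, and each node is its own ancestor. For $\mathbf T\subseteq\mathbf X$, let $An(\mathbf T)$ be the set of all ancestors of $\mathbf T$, hidden or observed. Let $\mathcal H_{\mathbf T}$ be the subgraph induced by $An(\mathbf T)$, with all edges out of nodes in $\mathbf T$ deleted.

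Each connected component $\Gamma$ of $\mathcal H_{\mathbf T}$ defines a *block* of $\mathbf T$, namely $\mathbf T\cap(\Gamma\cup\mathbf{Pa}(\Gamma))$. A block corresponds to a district together with its parents in the sense of Richardson (2003), and the next lemma is a form of the Markov-blanket description given there.

**Lemma 3** *Distinct $X,Y\in\mathbf T$ are dependent given $\mathbf T\setminus\{X,Y\}$ if and only if they lie in a common block of $\mathbf T$.*

**Proof:** The moral graph of $An(\mathbf T)$ joins two nodes when both lie in the family of some node of $An(\mathbf T)$. By the moralization criterion (Lauritzen et al., 1990), the dependence holds exactly when this graph has a path from $X$ to $Y$ whose interior avoids $\mathbf T$.

A node outside $\mathbf T$ belongs only to its own family and those of its children, and these children lie in its component of $\mathcal H_{\mathbf T}$. All edges of such a path therefore come from families of nodes in one component, whose block contains $X$ and $Y$.

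Conversely, suppose that $X$ and $Y$ lie in the families of two nodes joined by a path in $\mathcal H_{\mathbf T}$. For each edge of the path, the families of its two ends share its tail, which is outside $\mathbf T$. These tails connect $X$ to $Y$ in the moral graph. □

A subset of $\mathbf X$ is *ancestral* if it contains all of its observed ancestors. An ordering is *ancestral* if all of its prefixes are. If $\mathbf T$ is ancestral, every edge of $\mathcal H_{\mathbf T}$ has a hidden tail.

Let $\mathbf T$ be the prefix of $X$ in an ancestral ordering $\sigma$. Then $X$ has no child in $An(\mathbf T)$, so it lies in exactly one block of $\mathbf T$. By Lemma 3, **that block is the family of $X$ in $\mathcal F_\sigma$**. In particular, a variable with no hidden parent has the same parents in $\mathcal F_\sigma$ as in $\mathcal H$.

The next lemma lets us ignore all other orderings. The rearrangement in its proof resembles the "tuck" of Lam, Andrews and Ramsey (2022).

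**Lemma 4** *If $\mathcal F$ includes $p$, there is an ancestral ordering $\sigma$ such that every characteristic set of $\mathcal F_\sigma$ is characteristic for $\mathcal F$. Consequently, the number of parameters, the number of edges and the largest number of parents are no greater in $\mathcal F_\sigma$ than in $\mathcal F$.*

**Proof:** Scan a topological ordering $\pi$ of $\mathcal F$. On reaching a variable, append to $\sigma$ all of its observed ancestors that are not yet listed, in a topological order of $\mathcal H$. The result is ancestral.

Let $\mathbf W$ be characteristic for $\mathcal F_\sigma$. Let $\mathbf T$ and $\mathbf U$ be the shortest prefixes of $\sigma$ and $\pi$, respectively, that contain $\mathbf W$. Then $\mathbf W$ lies in a block of $\mathbf T$. When the scan has finished $\mathbf U$, it has listed all of $\mathbf W$ and only ancestors of $\mathbf U$. Hence $An(\mathbf T)\subseteq An(\mathbf U)$.

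The edges of $\mathcal H_{\mathbf T}$ have hidden tails, so $\mathcal H_{\mathbf T}$ is a subgraph of $\mathcal H_{\mathbf U}$. Thus $\mathbf W$ lies in a block of $\mathbf U$. By Lemmas 2 and 3, the last variable of $\mathbf U$ has the rest of $\mathbf W$ as parents in $\mathcal F$.

The remaining claims follow from Equation 1 and from the fact that edges and families are characteristic sets. □

We reduce from the following NP-complete problems (Garey and Johnson, 1979).

**CLIQUE**
INSTANCE: An undirected graph $(V,E)$ and a positive integer $c\le|V|$.
QUESTION: Are there $c$ pairwise adjacent vertices?

**3SAT**
INSTANCE: A conjunction of clauses, each with three literals.
QUESTION: Is it satisfiable?

A formula has *size* $m$ if it has at most $m$ variables and at most $m$ clauses. By Impagliazzo, Paturi and Zane (2001), the Exponential Time Hypothesis (ETH) implies that, for some $\lambda>0$, no deterministic algorithm decides formulas of size $m$ in time $O(2^{\lambda m})$.

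## 3 MAIN RESULTS

Section 3.1 describes our two reductions, and Section 3.2 proves them correct. Section 3.3 gives the algorithms that limit any further strengthening. Section 3.4 treats oracles and the minimization of edges.

In the reductions, every variable has the same number $r$ of states, where $r\ge2$ is any constant.

### 3.1 REDUCTIONS FROM CLIQUE AND 3SAT TO LEARN

Both reductions pass through a *job system*, which is a set of jobs with an acyclic set of precedence arcs. Each job is either *free* or assigned to a *machine*. An assigned job is either *light* or *heavy*. A light job must have exactly one outgoing arc, and that arc must lead to a heavy job on the same machine.

A *schedule* is a total order of the jobs in which $J$ precedes $J'$ for every arc $(J,J')$. The *word* of a machine lists its jobs in scheduled order, with $0$ for light and $1$ for heavy. For a word $w=w_1\cdots w_t$, define
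$$b_i=\sum_{j=i}^{t}(1+w_j),\qquad \mathrm{cost}(w)=(r-1)\sum_{i=1}^{t}r^{\,b_i-1}. \tag{2}$$

**The network of a job system.** The DAG $\mathcal H$ has one observed node for each job, together with the following nodes and edges.

1. Each machine has a hidden root, which is a parent of every job on that machine.
2. A light job $J$ with arc $(J,J')$ receives the edge $J'\to J$.
3. Any other job $J$, with arcs to $J_1,\dots,J_s$ where $s\ge0$, receives its own new observed nodes $A_0,\dots,A_s$. We add the path $A_0\to\cdots\to A_s\to J$ and the edges $J_i\to A_i$ for $1\le i\le s$.

Directed paths between jobs run opposite to the precedence arcs. Hence $\mathcal H$ is acyclic, and $J'$ is a proper ancestor of $J$ exactly when the arcs force $J$ before $J'$. Every node has at most two parents, and we take $\theta$ from Theorem 1. The number of nodes is linear in the size of the job system.

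Let $d_0$ be the number of parameters that $\mathcal H$ supports at the observed nodes with no hidden parent.

**The reduction from CLIQUE.** We may assume that $|E|\ge\binom c2$. There is one machine. Each vertex has a light job with an arc to a heavy *vertex job*. Each edge has a heavy *edge job*, with arcs into it from the vertex jobs of both endpoints.

Every word has $|V|$ zeros and $|V|+|E|$ ones. Let $w^*$ be the word that begins
$$01\ \ 011\ \ 0111\ \cdots\ 0\underbrace{1\cdots1}_{c}$$
and continues with all remaining zeros and then all remaining ones. We set $d=d_0+\mathrm{cost}(w^*)$ and impose no parent bound.

**The reduction from 3SAT.** Let $h\ge3$ and $k\ge64$, and put $g=\lfloor h/3\rfloor$ and $q=\lfloor k/64\rfloor$. Then $gq\ge hk/640$. We are given a formula of size $gq$. By adding unused variables and repeating a clause, we may assume that it has exactly $gq$ variables and $gq$ clauses.

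We first construct a set of *tasks* on $g$ *tracks*. Each track has slots $1,\dots,10q$. Each task has a track, a parity and a window of slots. We give each track $q$ of the variables and $q$ of the clauses, each numbered $j=1,\dots,q$, and create the following tasks on it.

| Tasks | Parity | Window |
|---|---|---|
| two *literal tasks* for variable $j$, one per sign | even | $[2j,\ 6q+2-2j]$ |
| three *occurrence tasks* for clause $j$, one per literal | odd | $[2q+2j-1,\ 10q+3-4j]$ |
| a *filler* for each even $i$ in $[2q+1,4q]$ | even | $[i,i]$ |
| a *filler* for each odd $i$ in $[4q+1,6q]$ | odd | $[i,i]$ |

A *placement* gives every task a slot of its parity within its window, subject to two rules. Tasks on the same track get different slots. Each occurrence task gets a later slot than the task of its literal, which may be on another track.

We now turn the tasks into a job system. A *section* consists of three jobs on one machine, joined by arcs in this order: a light job, a heavy *opening* and a heavy *closing*. Each track has three machines, numbered $0$, $1$ and $2$.

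1. *Ticks.* There is one chain of free jobs $t_0,t_1,\dots,t_{10q+1}$.
2. *Guards.* For each track and each $0\le i\le10q$, there is a section on machine $i\bmod2$, called guard $i$. Arcs force it to open before $t_i$ and to close after $t_{i+1}$.
3. *Tasks.* A task with parity $e\in\{0,1\}$ and window $[a,a']$ has three sections on its track: an *outer* section on machine $2$, a *first* section on machine $e$, and a *second* section on machine $1-e$. Arcs force the order
$$t_{a-1},\ \text{open outer},\ \text{open first},\ \text{close first},\ \text{open second},\ \text{close second},\ \text{close outer},\ t_{a'+1}.$$
4. *Occurrences.* An arc leads from the outer closing of each literal task to the outer opening of each of its occurrence tasks.

The arcs are acyclic. To see this, put all light jobs and guard openings first and all guard closings last. Between them list the ticks, inserting the six heavy jobs of each task just after its tick $t_{a-1}$. The arcs in item 4 point forward because $a\le2q$ for literal tasks and $a>2q$ for occurrence tasks.

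If machine $\mu$ has $s_\mu$ sections, we set
$$d=d_0+\sum_\mu \mathrm{cost}\big((011)^{s_\mu}\big), \tag{3}$$
where $(011)^s$ denotes $s$ repetitions of $011$. The parent bound is $k$. The instance has $3g\le h$ hidden variables and $O(hk)$ observed variables.

In both reductions $d$ has polynomially many bits, and the instance can be written down in polynomial time.

### 3.2 REDUCTION PROOFS

We begin by showing that Equation 2 counts parameters.

**Lemma 5** *In the network of a job system, reading the jobs of an ancestral ordering $\sigma$ backward gives a schedule, and every schedule arises in this way. In $\mathcal F_\sigma$, the $i$th job of a machine has $b_i-1$ parents. Hence $\mathcal F_\sigma$ supports $d_0+\sum_\mu\mathrm{cost}(w^\mu)$ parameters, where $w^\mu$ is the word of machine $\mu$.*

**Proof:** Reversed schedules are exactly the orders of the jobs that respect ancestry, and any such order extends to an ancestral ordering of $\mathbf X$.

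Let $J$ be the $i$th of the $t$ jobs on a machine, and let $\mathbf T$ be its prefix in $\sigma$. The jobs of this machine that lie in $\mathbf T$ are those in positions $i,\dots,t$. Together with the hidden root of the machine, they form the component of $J$ in $\mathcal H_{\mathbf T}$.

The block consists of these jobs and their observed parents. Each heavy job contributes its own parent $A_s$. The observed parent of a light job is a later job on the same machine and is already counted. The block therefore has $b_i$ members. Variables with no hidden parent keep their parents and account for $d_0$. □

Because the costs decay geometrically, minimizing them is a lexicographic problem.

**Lemma 6** *Let $w$ and $w'$ have the same numbers of zeros and ones. If $w$ is lexicographically greater than $w'$, then $\mathrm{cost}(w)<\mathrm{cost}(w')$.*

**Proof:** Let the words first differ at position $i$, so that $w_i=1$ and $w'_i=0$. This is not the last position. The first $i$ terms of the two sums in Equation 2 agree. The next term for $w'$ is $r^{b_i-2}$. The remaining terms for $w$ are distinct powers of $r$ with exponents at most $b_i-3$, so their sum is less than $r^{b_i-2}$. □

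**Theorem 7** *LEARN is NP-hard with one hidden variable. This holds even when all variables have $r$ states, for any constant $r\ge2$, and $\mathcal H$ has at most two parents per node.*

**Proof:** Consider the reduction from CLIQUE. By Lemmas 2, 4, 5 and 6, the answer to LEARN is yes exactly when some schedule has a word $w\ge w^*$.

Suppose that there is a clique of size $c$. For each of its vertices in turn, schedule the light job, the vertex job, and the jobs of all edges to earlier vertices of the clique. Then complete the schedule in any valid way. Its word has the displayed beginning of $w^*$, and $w^*$ is the smallest word with that beginning.

Conversely, suppose that $w\ge w^*$. While only $i$ light jobs have been scheduled, at most $i+\binom i2$ heavy jobs can have been scheduled. Equality requires the corresponding $i$ vertices to form a clique.

Suppose that $w$ agrees with $w^*$ on the first $i<c$ groups $01,011,\dots$. These groups contain $i$ zeros and $i+\binom i2$ ones, so the next letter of $w$ must be $0$. Because $w\ge w^*$, the following $i+1$ letters are ones. By induction, the words agree on all $c$ groups. The equality case for $i=c$ gives a clique of size $c$. □

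We now turn to the reduction from 3SAT.

**Lemma 8** *A placement exists if and only if the formula is satisfiable.*

**Proof:** Fix a track. The fillers leave exactly two even slots in the window of variable $q$, and its two tasks must take them. The window of variable $j$ contains that of variable $j+1$ and two more even slots. By downward induction, the tasks of variable $j$ take the *early* slot $2j$ and the *late* slot $6q+2-2j$.

In the same way, the tasks of clause $j$ take the early slot $2q+2j-1$ and the late slots $10q+1-4j$ and $10q+3-4j$. Any distribution of each variable's or clause's tasks among its slots respects the windows and parities.

Over all tracks, these slots occur in four successive phases: early literal, early occurrence, late literal and late occurrence. The rule relating occurrences to literals thus says exactly that the literal of every early occurrence is early. Regard the early literals as true. The rule can then be met exactly when every clause contains a true literal. □

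In a schedule, a section spans the interval from its opening to its closing. Call a schedule *exclusive* if sections on the same machine have disjoint spans. In an exclusive schedule each machine acts as a lock. The next lemma shows that three locks limit a track to one task per tick.

**Lemma 9** *An exclusive schedule exists if and only if a placement exists.*

**Proof:** Take an exclusive schedule and a task of parity $e$. Its sections lie between $t_0$ and $t_{10q+1}$. Each of $t_1,\dots,t_{10q}$ is spanned by guards on both machines $0$ and $1$, so neither the first nor the second section spans a tick.

The first section therefore lies between $t_{i-1}$ and $t_i$ for some $i$. Guard $i-1$ spans this interval and must be on the other machine, so $i\equiv e\pmod2$. The second section is on the same machine as that guard and cannot lie in the same interval. It therefore comes after $t_i$, and the outer section spans $t_i$.

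Give the task slot $i$. The arcs in item 3 put $i$ in its window. Outer sections on one track are disjoint, so their tasks get different slots. By item 4, the tick chosen for a literal precedes the tick chosen for each of its occurrences. We have a placement.

Conversely, given a placement, perform the following steps for $i=0,\dots,10q+1$, omitting objects that do not exist.

1. For each task in slot $i$, open its outer section, and then open and close its first section.
2. Open guard $i$ on every track.
3. Schedule $t_i$.
4. Close guard $i-1$ on every track.
5. For each task in slot $i$, open and close its second section, and then close its outer section.

Insert each light job immediately before its opening. All arcs are respected. In step 1, the first section uses machine $i\bmod2$, while the only open guard on its track is guard $i-1$. In step 5, the second section uses machine $(i-1)\bmod2$, while the only open guard is guard $i$. Guard $i$ closes before guard $i+2$ opens, and each track has at most one task per slot. The schedule is therefore exclusive. □

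**Lemma 10** *The instance of LEARN built from a formula has answer yes if and only if an exclusive schedule exists. The same holds if the parent bound is removed.*

**Proof:** A track has $7q$ tasks and at most $5q+1$ guards per machine, so $s_\mu\le12q+1$. Each section contributes $5$ to $b_1$. By Lemma 5, every ancestral ordering gives at most $60q+4\le k$ parents per node. By Lemma 4, the parent bound does not affect the answer.

Consider one machine, at a moment when every section whose light job has been scheduled has also closed. Its next job must be light. The only heavy job that can follow is the corresponding opening, and the only heavy job that can follow that is the corresponding closing.

By induction, the word of machine $\mu$ is at most $(011)^{s_\mu}$. Equality holds exactly when the three jobs of every section are consecutive on that machine. By Lemmas 4, 5 and 6, the bound in Equation 3 can be met exactly when some schedule has this property on every machine.

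Such a schedule is exclusive. Conversely, an exclusive schedule acquires the property when each light job is moved to just before its opening. □

**Theorem 11** *Assume ETH, and fix $r\ge2$. There are constants $\gamma,\gamma'>0$ for which the following hold.*

*(a) Let $h=h(m)$ and $k=k(m)$ be computable in time polynomial in $m$, with $h\ge3$, $k\ge64$ and $640m\le hk\le1280m$ for all large $m$. No algorithm decides the instances of LEARN with these bounds in time $2^{\gamma hk}$ times a polynomial. In particular, this holds for each fixed $h\ge3$ as $k$ grows, and for each fixed $k\ge64$ as $h$ grows.*

*(b) For no fixed $h\ge3$ can LEARN without a parent bound be decided in time $d^{\gamma'h}$ times a polynomial.*

**Proof:** We have $gq\ge hk/640\ge m$. By Lemmas 8, 9 and 10, a formula of size $m$ reduces in polynomial time to an equivalent instance with bounds $h$ and $k$. With $\gamma=\lambda/2560$, an algorithm as in (a) would decide the formula in time $2^{\lambda m/2}m^{O(1)}$, contradicting ETH. For the two special cases, take $k=\lceil640m/h\rceil$ or $h=\lceil640m/k\rceil$.

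For fixed $h$ and large $k$, the instances satisfy $d\le O(hk)\,r^{k+1}\le r^{2k}$, and their parent bound can be removed. Part (b) follows with $\gamma'=\gamma/(2\log_2r)$. □

### 3.3 MATCHING ALGORITHMS

In this section, $\mathcal H$ and the numbers of states are arbitrary. The first algorithm applies the familiar dynamic program over subsets (see Silander and Myllymäki, 2006) to the children of the hidden variables only.

**Theorem 12** *LEARN can be solved in time $2^{h(k+1)}$ times a polynomial, and also in time $(2d)^h$ times a polynomial.*

**Proof:** By Lemma 4, it suffices to search the ancestral orderings. In any of them, the last observed child of a hidden variable has all the other observed children as parents. We may therefore answer no if a hidden variable has more than $k+1$ observed children. Otherwise, the set $\mathbf D$ of observed variables with a hidden parent has at most $h(k+1)$ members.

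Variables outside $\mathbf D$ have the same parents in every ancestral ordering. We count their parameters and check their parent bounds once.

Let $X\in\mathbf D$ have prefix $\mathbf T$, and put $\mathbf S=\mathbf T\cap\mathbf D$. Since $\mathbf T$ is ancestral, a hidden node is in $An(\mathbf T)$ exactly when it has a directed path to $\mathbf S$ through hidden nodes. The edges of $\mathcal H_{\mathbf T}$, and hence the family of $X$, therefore depend only on $X$ and $\mathbf S$. Let $f(X,\mathbf S)$ be the resulting number of parameters at $X$, or $\infty$ if $X$ has more than $k$ parents.

For the sets $\mathbf S\subseteq\mathbf D$ that contain all their ancestors in $\mathbf D$, compute
$$F(\emptyset)=0,\qquad F(\mathbf S)=\min_X\big[F(\mathbf S\setminus\{X\})+f(X,\mathbf S)\big],$$
where $X$ ranges over the members of $\mathbf S$ with no proper descendant in $\mathbf S$. Every order of $\mathbf D$ that respects ancestry extends to an ancestral ordering, so $F(\mathbf D)$ is the least feasible contribution of $\mathbf D$. This gives the first bound.

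A DAG with at most $d$ parameters has at most $\log_2d$ parents per node. Replacing $k$ by $\min(k,\lfloor\log_2d\rfloor)$ gives the second. □

Unless P = NP, Theorem 7 thus cannot be combined with a constant, or even logarithmic, parent bound. Nor can it hold with a polynomially bounded $d$.

At the other end of the trade-off, CMH ask whether their bound $k\ge3$ can be lowered to two. For marginals of perfect distributions it cannot, unless P = NP.

**Theorem 13** *For $k\le2$, LEARN can be solved in polynomial time for any number of hidden variables.*

**Proof:** Let $Dep(X)$ be the set of observed variables that share an ancestor with $X$. Let $\sigma$ sort $\mathbf X$ by increasing $|Dep(X)|$, breaking ties by a topological order of $\mathcal H$. This ordering is ancestral, because $Dep$ can only grow along a directed path.

Suppose that some DAG with at most two parents per node includes $p$. We show that each characteristic set of $\mathcal F_\sigma$ is characteristic for every DAG that includes $p$. It then suffices to test $\mathcal F_\sigma$ against $d$ and $k$.

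We use two facts about a block $\mathbf C$ of an ancestral set $\mathbf T$.

(i) If $\mathbf T\subseteq\mathbf U\subseteq\mathbf X$, then $\mathcal H_{\mathbf T}$ is a subgraph of $\mathcal H_{\mathbf U}$. The component defining $\mathbf C$ is thus part of a component whose block contains $\mathbf C$.

(ii) The same conclusion about $\mathbf C$ holds whenever $\mathbf C\subseteq\mathbf U\subseteq\mathbf X$. Indeed, every node of the component is an ancestor of an observed node of that component, hence of $\mathbf C$, and all its edges have hidden tails.

By (ii) and Lemmas 2 and 3, every block of an ancestral set is characteristic for every DAG that includes $p$. Such blocks therefore have at most three members. Singletons are always characteristic. The only remaining case is a pair $\{X,Y\}$, where the family of $X$ in $\mathcal F_\sigma$ is $\mathbf C=\{X,Y,Z\}$.

Let $\mathbf T_0$ be the set of observed ancestors of $\{X,Y\}$. If $X$ and $Y$ share a block of $\mathbf T_0$, then (i) makes them adjacent under every ancestral ordering, and Lemma 4 finishes the argument. Suppose that they do not.

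By (ii), $Z\notin\mathbf T_0$. The set $\mathbf T_0$ lies within the prefix of $X$, so by (i) the block of $X$ in $\mathbf T_0$ is contained in $\mathbf C$. It is therefore $\{X\}$. It follows that all proper ancestors of $X$ are hidden, since otherwise one with a path to $X$ through hidden nodes would be in this block.

For $V\in Dep(X)$, choose a common ancestor of $X$ and $V$, and let $V'$ be the first observed node on a directed path from it to $V$. Then $V'\in Dep(X)$. Moreover, $V'$ is in the component of $X$ in $\mathcal H_{\mathbf U}$ for every ancestral $\mathbf U$ containing $X$ and $V$.

If $V=Y$, taking $\mathbf U=\mathbf T_0$ gives $V'=X$. This is impossible because $Y$ precedes $X$ in $\sigma$. Hence $Y\notin Dep(X)$. Now take $\mathbf U=\mathbf X$. The block of the component of $X$ contains $\mathbf C$ and so equals it. Thus $V'\in\{X,Z\}$, and every member of $Dep(X)$ is a descendant of $X$ or $Z$.

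By (ii) with $\mathbf U=\mathbf C$, there is an active path from $X$ to $Y$ given $Z$. Because $Y\notin Dep(X)$, it has a collider, and each of its colliders is an ancestor of $Z$. The colliders nearest its two ends show that $X,Y\in Dep(Z)$. Since $Dep(Z)$ contains all observed descendants of its members, $Dep(X)$ is a proper subset of $Dep(Z)$. This contradicts the fact that $Z$ precedes $X$ in $\sigma$. □

### 3.4 EXTENSIONS

CMH allow the learner three oracles:

- An *independence oracle* answers arbitrary conditional-independence queries.
- A *constrained inference oracle* returns the probability of an assignment to a constant number of variables.
- A *constrained information oracle* returns the mutual information of two variables given a constant number of others.

They simulate the last two by using small cut-sets in their particular graph. Our graphs need not have such cut-sets, so we instead give a parameterization that is perfect and tractable regardless of the graph.

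**Lemma 14** *Let $\mathcal H$ have $n$ nodes, each with states $\{0,1,2\}$ and at most two parents. Put $\delta=2^{-10n}$. If $N$ parents of $X$ are in state $1$, let*
$$p(X=1\mid\mathbf{pa})=p(X=2\mid\mathbf{pa})=\frac\delta2+\frac N8 .$$
*The resulting distribution is perfect with respect to $\mathcal H$. The probability of any assignment to a constant number of variables can be computed exactly in polynomial time.*

**Proof:** Let $X$ and $Y$ be d-connected given $\mathbf Z$. We show that they are dependent given $\mathbf Z$. Let $\mathcal H'$ be $\mathcal H$ without the edges out of $\mathbf Z$. Follow each collider of an active path down to the first node of $\mathbf Z$ that is reached. This yields a sequence
$$X=V_0,\ V_1,\dots,V_j,\ V_{j+1}=Y,\qquad V_1,\dots,V_j\in\mathbf Z,$$
in which consecutive entries share an ancestor in $\mathcal H'$. Choose a shortest such sequence. Its entries are distinct, and no node is an ancestor in $\mathcal H'$ of more than two of them.

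Let $\mathbf z$ assign $2$ to $V_1,\dots,V_j$ and $0$ to the rest of $\mathbf Z$. For $\mathbf A\subseteq\{X,Y\}$, let $P_{\mathbf A}$ be the probability that $\mathbf Z=\mathbf z$ and all members of $\mathbf A$ are nonzero. With $\nu=\lceil(j+|\mathbf A|)/2\rceil$, we claim that
$$8^{-n}\delta^{\nu}\le P_{\mathbf A}\le3^n\delta^{\nu}. \tag{4}$$

Call a node *spontaneous* in a configuration if it is nonzero and has no parent in state $1$. From any nonzero node, we can follow parents in state $1$ back to a spontaneous node. When $\mathbf Z=\mathbf z$, this path lies in $\mathcal H'$. Each spontaneous node accounts for at most two entries of the sequence. Every configuration in the event therefore has at least $\nu$ spontaneous nodes, and has probability at most $\delta^\nu$. This proves the upper bound.

For the lower bound, divide the $j+|\mathbf A|$ required entries into consecutive pairs and at most one singleton. Join each part to a common ancestor by directed paths in $\mathcal H'$. Set $\mathbf Z=\mathbf z$, set the other nodes of these paths to $1$, and set all remaining nodes to $0$. Nodes of $\mathbf Z$ occur only at the ends of paths, so at most $\nu$ nodes are spontaneous. Each contributes a factor $\delta/2$, and every other node contributes at least $1/8$.

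Independence would imply $P_{\{X,Y\}}P_\emptyset=P_{\{X\}}P_{\{Y\}}$. On the left, the exponent of $\delta$ in Equation 4 totals $2\lceil j/2\rceil+1$, which is odd. On the right it totals $2\lceil(j+1)/2\rceil$, which is even. One side is therefore at most $576^n\delta<1$ times the other, a contradiction.

Finally, consider an assignment to at most $c$ variables, and let $X$ be the last of them in a fixed topological order. The conditional probability of the state of $X$ is an affine function of the indicators that its parents equal $1$. The probability of the assignment is thus a linear combination of at most three probabilities of assignments to at most $c$ earlier variables, where a contradictory assignment has probability zero. We can tabulate all $O((3n)^c)$ such probabilities in order, and each has $O(n^2)$ bits. □

**Theorem 15** *Theorems 7 and 11 hold when the learner has an independence oracle. For $r=3$, they hold when it has all three oracles.*

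**Proof:** Independence queries are answered in polynomial time by d-separation in $\mathcal H$. For $r=3$, replace the parameters of Theorem 1 by those of Lemma 14. The reduction proofs use only perfectness, so they are unaffected. Lemma 14 answers inference queries, and a constant number of these determine an information query, which can then be evaluated to any polynomial precision. Removing the oracles thus costs only a polynomial factor. □

Conversely, the algorithms of Section 3.3 can work from an independence oracle instead of $\mathcal H$, because any DAG with the same d-separations among $\mathbf X$ serves equally well. Let $\mathcal M$ be the maximal ancestral graph of $\mathcal H$ over $\mathbf X$. Replacing each bidirected edge of $\mathcal M$ by a hidden common parent gives such a DAG (Richardson and Spirtes, 2002). In that DAG, a district with its parents is a block of $\mathbf X$. By fact (ii) in the proof of Theorem 13, it has at most $k+1$ members whenever the answer is yes.

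In that case, the algorithm of Akbari et al. (2021) recovers the equivalence class of $\mathcal M$ with $O(|\mathbf X|^2+|\mathbf X|k^22^k)$ tests, and we answer no if it exceeds this budget. From the class we can construct a member whose bidirected edges all occur in $\mathcal M$ (Zhang, 2008, Theorem 2), and convert it to a DAG in the same way. An endpoint of a bidirected edge of $\mathcal M$ has a hidden parent in $\mathcal H$, since otherwise its parents would separate it from the other endpoint. Hence the set $\mathbf D$ of Theorem 12 does not grow.

Our last result shows that hardness with one hidden variable is not confined to objectives with exponentially large values.

**Theorem 16** *Under the restrictions of Theorem 7, it is NP-hard to find a DAG with the fewest edges that includes $p$.*

**Proof:** Given a graph $(V,E)$, it is NP-hard to minimize $L(\pi)=\sum_{uv\in E}|\pi(u)-\pi(v)|$ over bijections $\pi:V\to\{1,\dots,|V|\}$ (Garey and Johnson, 1979). Let $\Delta$ be the maximum degree. Use the job system for CLIQUE, but with two jobs for each edge. For each vertex $v$, add $\Delta-\deg(v)$ heavy jobs that must follow its vertex job.

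By Lemmas 4 and 5, we must minimize $\sum_i b_i=\sum_i i(1+w_i)$ over schedules. Up to an additive constant, this is the number of pairs in which a light job precedes a heavy job. If the light jobs occur in the order $\pi$, the minimum is attained by scheduling all available heavy jobs before each new light job. It equals
$$\sum_v(1+\Delta-\deg v)\,\pi(v)+2\sum_{uv\in E}\max(\pi(u),\pi(v))=(1+\Delta)\binom{|V|+1}{2}+L(\pi).$$
The fewest edges therefore determine the minimum of $L$. □

## 4 CONCLUSION

We have shown that omitting one binary variable from an otherwise fully observed network makes large-sample learning NP-hard, even when the generative network is known. When the learned network has a parent bound, the product of that bound and the number of hidden variables controls the complexity. For a fixed number $h$ of hidden variables, the optimal network can be found in time polynomial in its own size, but under ETH the degree of the polynomial must grow linearly with $h$.

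Two limits of these results remain. First, the tight bound of Theorem 11 uses three hidden variables as locks. For one or two hidden variables we prove NP-hardness, but we do not know whether time $2^{o(k)}$ times a polynomial is possible. We have not tried to optimize the constant $64$. Second, Theorem 13 relies on perfectness with respect to a DAG with hidden variables. It answers the two-parent question of CMH for that class only, and shows that a hardness proof for two parents must use distributions outside it.

## References

[Akbari et al., 2021] Akbari, S., Mokhtarian, E., Ghassami, A., and Kiyavash, N. (2021). Recursive causal structure learning in the presence of latent variables and selection bias. In *Advances in Neural Information Processing Systems 34*.

[Bhattacharyya et al., 2024] Bhattacharyya, A., Choo, D., Gayen, S., and Myrisiotis, D. (2024). Learnability of parameter-bounded Bayes nets. arXiv:2407.00927.

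[Bouckaert, 1994] Bouckaert, R. R. (1994). Properties of Bayesian belief network learning algorithms. In *Proceedings of UAI*, pages 102–109.

[Chickering, 1996] Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer.

[Chickering et al., 2003] Chickering, D. M., Meek, C., and Heckerman, D. (2003). Large-sample learning of Bayesian networks is NP-hard. In *Proceedings of UAI*. arXiv:1212.2468.

[Chickering et al., 2004] Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

[Claassen et al., 2013] Claassen, T., Mooij, J. M., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. In *Proceedings of UAI*. arXiv:1309.6824.

[Dasgupta, 1999] Dasgupta, S. (1999). Learning polytrees. In *Proceedings of UAI*.

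[Franquesa Monés et al., 2026] Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

[Garey and Johnson, 1979] Garey, M. and Johnson, D. (1979). *Computers and Intractability*. W. H. Freeman.

[Impagliazzo et al., 2001] Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530.

[Lam et al., 2022] Lam, W.-Y., Andrews, B., and Ramsey, J. (2022). Greedy relaxations of the sparsest permutation algorithm. In *Proceedings of UAI*.

[Lauritzen et al., 1990] Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491–505.

[Lawler, 1978] Lawler, E. L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 2:75–90.

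[Lenstra and Rinnooy Kan, 1978] Lenstra, J. K. and Rinnooy Kan, A. H. G. (1978). Complexity of scheduling under precedence constraints. *Operations Research*, 26:22–35.

[Pearl, 1988] Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[Richardson, 2003] Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157.

[Richardson and Spirtes, 2002] Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030.

[Silander and Myllymäki, 2006] Silander, T. and Myllymäki, P. (2006). A simple approach for finding the globally optimal Bayesian network structure. In *Proceedings of UAI*.

[Studený et al., 2010] Studený, M., Hemmecke, R., and Lindner, S. (2010). Characteristic imset: a simple algebraic representative of a Bayesian network structure. In *Proceedings of the Fifth European Workshop on Probabilistic Graphical Models*.

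[Ullman, 1975] Ullman, J. D. (1975). NP-complete scheduling problems. *Journal of Computer and System Sciences*, 10:384–393.

[Zhang, 2008] Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896.
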